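\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,a4}
\usepackage{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\phidag}{\varphi^{\dagger}}
\newcommand{\phihat}{\widehat{\varphi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arcosh}{arcosh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\allowdisplaybreaks
\title{Polynomial rates for a severely ill-posed instrumental variable model with full independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
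\maketitle

\noindent\textbf{Abstract:}
Nonparametric regression with an instrument that is independent of the error leads to a nonlinear integral equation, which is usually analyzed through its derivative. We show that the equation can be far more stable than the derivative. Under completeness it is well-posed on uniformly bounded sets if and only if the regressor has an atom. In the Gaussian copula design there is no atom and the derivative is severely ill-posed. Nevertheless, a rank based confidence set for an $s$-H\"older regression function, $s>1/2$, which is valid in the whole model, has squared diameter $n^{-2s/(4s+\kappa)+o(1)}$. Here $\kappa=\arcosh(1/r)/\sqrt{1-r^2}$, and $r$ is the share of the variance of the latent regressor that the instrument and the error explain together. We prove that this exponent is optimal and that an estimator attains it without knowledge of $s$. With the same data, every confidence set that is valid under mean independence shrinks at best logarithmically.

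\vskip .2in
\noindent{\sl MSC: AMS 2020 subject classification.} primary 62G08, secondary 62G15, 62G20\\
\noindent{\sl Keywords and phrases:} Nonparametric regression, instrumental variables, nonlinear inverse problems, honest confidence sets

\section{Introduction}

Instrumental variables (IV) are the standard remedy when the regressor in $Y=\varphi(X)+U$ is related to the error. If $\varphi$ has no parametric form, an instrument $Z$ determines it through an integral equation
\begin{equation}\label{eq:op}
\mathcal F(\varphi)=0 .
\end{equation}
The equation is affine when $U$ is mean independent of $Z$ and nonlinear when $U$ is fully independent of $Z$. For analytic densities the singular values of $\mathcal F'$ typically decay exponentially. The problem is then called severely ill-posed, and the established rates for H\"older or Sobolev functions are powers of $1/\log n$ in both models.

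We ask whether the equation of the full independence model is really as ill-posed as its derivative. It is not. A rapidly oscillating error in $\varphi$ is almost invisible to $\mathcal F'$, but it increases the spread of the residual. This is compatible with independence only if the spread is increased by the same amount everywhere. Hence it suffices to exclude oscillations at one place, for example at an endpoint of the support of $X$.

The model was introduced by \cite{DFHJM}. They raised the question whether full independence improves accuracy and gave a partial answer in terms of identification. Their rates, and those of \cite{Dunker} and \cite{CFF}, rest on source conditions for $\mathcal F'$. In a severely ill-posed problem these rates are polynomial only if the initial guess differs from the solution by an extremely smooth function. \cite{Dunker} also observed in simulations with Gaussian errors that full independence outperforms mean independence, although both identify the solution.

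Our main contribution is to prove a gap between logarithmic and polynomial rates for the two models, and to find the exact exponent. We do so for the Gaussian copula design, the usual example of a severely ill-posed IV problem. The procedure makes no use of normality, of a first stage equation or of a source condition, and the lower bound holds even if the distribution of $(X,Z)$ is known. The exponent shows that endogeneity of the regressor helps exactly as much as strength of the instrument. The result describes the best accuracy at a Gaussian distribution among procedures that are valid in the whole model. It is not a worst case rate over all distributions, and we do not determine factors of order $n^{o(1)}$.

Section \ref{sec:models} presents the models and a general description of the ill-posedness under full independence. The confidence set and the estimator are defined in Section \ref{sec:est}. Upper and lower bounds follow in Section \ref{sec:rates}, and Section \ref{sec:num} evaluates the exponents in examples. The proofs are collected in the Appendix.

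\section{Instrumental variable models}\label{sec:models}

We observe $n$ independent copies of $(Y,X,Z)$ with real valued $Y$ and $Z$ and
\[
Y=\phidag(X)+U,\qquad \Ex[U^2]<\infty .
\]
The norm of $L^2(P_X)$ is denoted by $\|\cdot\|$. The letters $I,J$ stand for intervals.

\subsection{Three exogeneity conditions}

\paragraph{Mean independence}
The model of \cite{NP} assumes
\begin{equation}\label{eq:mean}
\Ex[U|Z]=0 .
\end{equation}
It identifies bounded regression functions under \emph{bounded completeness}, which means that $\Ex[g(X)|Z]=0$ implies $g(X)=0$ for bounded $g$. Logarithmic minimax rates for the severely ill-posed case are given in \cite{CR} and \cite{CC}. Confidence sets are constructed in \cite{Babii} and \cite{BC}. For the effect of shape restrictions on the ill-posedness see \cite{CW} and \cite{Scaillet}.

\paragraph{Homoskedasticity}
As an intermediate benchmark we use
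\begin{equation}\label{eq:hom}
\Ex[U|Z]=0\quad\text{and}\quad \Ex[U^2|Z]=\Ex[U^2].
\end{equation}

\paragraph{Full independence}
Our subject is the model
\begin{equation}\label{eq:ind}
U\text{ is independent of }Z\quad\text{and}\quad \Ex[U]=0 .
\end{equation}
It takes the form \eqref{eq:op} if $\mathcal F(\varphi)$ consists of $\Ex[Y-\varphi(X)]$ and the numbers
\[
\Cov\big(1_I(Y-\varphi(X)),\,1_J(Z)\big)\qquad\text{for all }I,J .
\]
Identification with discrete instruments is studied in \cite{DFHJM}, \cite{CFF} and \cite{Loh}. Efficiency for finite dimensional parameters is treated in \cite{Poirier}.

\subsection{Ill-posedness under full independence}

\begin{definition}
A sequence $\varphi_k=\phidag-\psi_k$ with $\sup_k\|\psi_k\|_\infty<\infty$ is an \emph{approximate solution} if the components of $\mathcal F(\varphi_k)$ tend to $0$ uniformly. The equation is \emph{well-posed} if $\|\psi_k\|\to0$ for every approximate solution.
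\end{definition}

\begin{theorem}\label{thm:atom}
Let $X$ take values in $\R^d$, and assume \eqref{eq:ind} and bounded completeness.
\begin{enumerate}
\item For every approximate solution and every set $A$ with $\Prob(X\in A)>0$,
\[
\|\psi_k\|^2-\Var\big(\psi_k(X)\,\big|\,X\in A\big)\to0 .
\]
\item The equation is well-posed if and only if the distribution of $X$ has an atom.
\end{enumerate}
\end{theorem}

No smoothness is required, and the singular values of $\mathcal F'$ play no role. That a nonlinear equation can be stable while its linearization is not is known from \cite{EKN}. The effect is of second order, like the identification by second derivatives in parametric models discussed by \cite{Sargan}.

Part 1 is also useful without an atom, because a smooth function has little variance on a short interval $A$. The rate of convergence then depends on how short an interval the data can resolve. The rest of the paper works this out.

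\section{Estimation}\label{sec:est}

From now on $X\in[0,1]$. For $s>0$ and $\ell=\lceil s\rceil-1$ let $\|\varphi\|_s$ be the maximum of $\|\varphi^{(j)}\|_\infty$, $0\le j\le\ell$, and of the H\"older constant of order $s-\ell$ of $\varphi^{(\ell)}$. The balls $\Hol^s_B=\{\varphi:\|\varphi\|_s\le B\}$ decrease in $s$. The radius $B$ is fixed and known.

Let $\Prob_n$ be the empirical measure and $R=Y-\varphi(X)$ the residual of a candidate $\varphi$. We measure dependence by
\[
D_n(\varphi):=\sup_{I,J}\Big|\sqrt{\Prob_n(R\in I,\,Z\in J)}-\sqrt{\Prob_n(R\in I)\,\Prob_n(Z\in J)}\Big| .
\]
This statistic depends only on ranks. The square roots make it sensitive to dependence in the tails, which the proof of the optimal exponent relies on. With $\delta_n:=15\sqrt{(\log n)/n}$ the confidence set is
\[
\Cn(s):=\big\{\varphi\in\Hol^s_B:\ D_n(\varphi)\le\delta_n,\ |\Prob_nR|\le n^{-1/4}\big\}.
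\]
The estimator $\phihat_s$ is any element of $\Cn(s)$, and $0$ if the set is empty.

Estimation by minimizing a distance from independence goes back to \cite{Manski} and \cite{BW}. Rank tests were inverted in parametric IV models by \cite{IR}. Computing $\phihat_s$ is a nonconvex problem, which we do not address.

\section{Convergence Rates}\label{sec:rates}

After stating the assumptions we give the rate for known smoothness. We then show that it is optimal and compare the three models. Unknown smoothness is treated last. Expectations of suprema are outer expectations, and $\sup\emptyset=0$.

\subsection{Assumptions}

\subsubsection{Smoothness}

\begin{assumption}\label{ass:smooth}
$\phidag\in\Hol^s_B$ for some $s>1/2$.
\end{assumption}

\subsubsection{Design}

Let $\Phi$ be the standard normal distribution function.

\begin{assumption}\label{ass:gauss}
$U,Z,V$ are independent standard normal variables, and
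\[
X=\Phi(X^*),\qquad X^*=aZ+bU+\sqrt{1-r}\,V,\qquad a\ne0,\quad r:=a^2+b^2<1 .
\]
\end{assumption}

The regressor is uniform on $[0,1]$, and it is endogenous if $b\neq0$. The unit variance of $U$ is a normalization. An increasing transformation of $Z$ does not change $\Cn(s)$. Designs of this form are common in simulations, see \cite{CC}.

Up to a weight, the derivative of the independence restriction is the operator $T\psi=\Ex[\psi(X)|U,Z]-\Ex[\psi(X)|U]$, see \cite{DFHJM}. Hermite polynomials in $X^*$ diagonalize $T^*T$, and the singular values on centered functions are $(r^k-b^{2k})^{1/2}$, $k\ge1$. So the linearized problem is severely ill-posed.

The rates are expressed by
\[
\kappa(r):=\frac{\arcosh(1/r)}{\sqrt{1-r^2}},\qquad \beta(r):=\frac{2s}{4s+\kappa(r)} .
\]
Since $\kappa(1/\cosh u)=u/\tanh u$, the exponent $\beta$ increases strictly from $0$ to $2s/(4s+1)$ on $(0,1)$.

\subsection{Convergence rates with known smoothness}

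\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:smooth} hold.
\begin{enumerate}
\item For every distribution satisfying \eqref{eq:ind},
\[
\Prob\big(\phidag\notin\Cn(s)\big)\le 648\,n^{-2}+n^{-1/2}\,\Ex[U^2].
\]
\item Under Assumption \ref{ass:gauss}, for every $\eta>0$ and uniformly in $\phidag\in\Hol^s_B$,
\[
\Ex\Big[\sup_{\varphi\in\Cn(s)}\|\varphi-\phidag\|^2\Big]+\Ex\big[\|\phihat_s-\phidag\|^2\big]=\Or\big(n^{-\beta(a^2+b^2)+\eta}\big).
\]
\end{enumerate}
\end{theorem}

Part 1 says that the set is honest, that is, its coverage is uniform over the model when the error variance is bounded. Part 2 uses that the tails of $Z$ and $U$ push $X$ into an interval of polynomially small length at the boundary. In this respect the argument resembles identification at infinity \citep{Chamberlain}.

Normality of the error is used for the value of the exponent. A polynomial rate holds more generally. Let $h_k$ be the orthonormal Hermite polynomials for the standard normal distribution.

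\begin{theorem}\label{thm:robust}
Assume \eqref{eq:ind}, Assumption \ref{ass:smooth} and $\Ex[U^6]<\infty$. Let $X=\Phi(X^*)$, where $(X^*,Z)$ is standard bivariate normal with correlation $0<|a|<1$. Suppose that
\[
\big|\Ex[Uh_k(X^*)h_l(Z)]\big|\le K^{l+1}\varrho^k\qquad\text{for all }k,l\ge0
\]
with some $K<\infty$ and $\varrho<1$. Then the left hand side in Theorem \ref{thm:upper}.2 is $\Or(n^{-c})$ for some $c>0$.
\end{theorem}

The condition holds, for instance, whenever $\Ex[U|X^*,Z]$ is a polynomial.

\subsection{Lower bounds and comparison to the other models}

A distribution that satisfies Assumption \ref{ass:gauss} belongs to all three models. We can therefore compare what each model allows us to conclude from the same data.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:smooth} and \ref{ass:gauss} hold with $\|\phidag\|_s<B$. Let $P$ be the distribution of $(Y,X,Z)$, let $\eta>0$, and set
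\[
d_n:=\begin{cases}
n^{-\beta(a^2+b^2)-\eta}&\text{for full independence \eqref{eq:ind}},\\
n^{-\beta(a^2)-\eta}&\text{for homoskedasticity \eqref{eq:hom}},\\
c\,(\log n)^{-s}&\text{for mean independence \eqref{eq:mean}},
\end{cases}
\]
with a sufficiently small $c>0$. For large $n$ the respective model contains a distribution $P_n'$ with regression function $\varphi_n\in\Hol^s_B$, error variance at most $2$ and the same law of $(X,Z)$ as $P$, such that
\[
\|\varphi_n-\phidag\|^2\ge d_n\qquad\text{and}\qquad\big\|(P_n')^{\otimes n}-P^{\otimes n}\big\|_{TV}\to0 .
\]
Consequently, a confidence set with asymptotic coverage $1-\alpha$ uniformly over such distributions has squared diameter at least $d_n$ with $P$-probability at least $1-2\alpha-o(1)$.
\end{theorem}

Thus the exponent in Theorem \ref{thm:upper} is optimal. The law of $(X,Z)$ is complete, so the bound is not caused by a lack of identification. The theorem also shows that no estimator has squared error $o_P(d_n)$ under both $P$ and $P_n'$. Conversely, $\phihat_s$ keeps its rate in probability along every contiguous sequence in model \eqref{eq:ind} with bounded error variance and regression functions in $\Hol^s_B$, because $\Cn(s)$ then still covers the solution and is still small.

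Mean independence gives at best a logarithmic rate. The same is true for any analysis of model \eqref{eq:ind} that controls the error $\psi$ only through $T\psi$ and its smoothness. Indeed, the perturbation used for the third case satisfies $\|T\psi\|_\infty=\Or(n^{-1})$.

If $X$ is endogenous, full independence also beats homoskedasticity by a power of $n$. As $a\to0$ we have $\beta(a^2)\to0$, while $\beta(a^2+b^2)$ stays above $\beta(b^2)>0$. The constants, of course, deteriorate as the instrument becomes weak.

\subsection{Convergence rates with unknown smoothness}

The threshold $\delta_n$ does not depend on $s$, so we can select the smoothest function that passes the test. Let $\bar s$ be the supremum of all $s'\in(1/2,n]$ with $\Cn(s')\neq\emptyset$. Let $\phihat$ be an element of a nonempty $\Cn(s')$ with $s'\ge\bar s-1/n$, and $\phihat=0$ if all these sets are empty.

\begin{corollary}\label{cor:adapt}
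Under Assumptions \ref{ass:smooth} and \ref{ass:gauss}, for every $\eta>0$,
\[
\Ex\big[\|\phihat-\phidag\|^2\big]=\Or\big(n^{-\beta(a^2+b^2)+\eta}\big).
\]
\end{corollary}

\section{Numerical examples}\label{sec:num}

The table evaluates the exponents of the squared error. It is not based on simulations. The entries for full independence are exact, and those for homoskedasticity are the upper limits from Theorem \ref{thm:lower}. Under mean independence the exponent is $0$ in every row.

\begin{center}
\begin{tabular}{|cc||cc|cc|}
\hline
&&\multicolumn{2}{c|}{full independence}&\multicolumn{2}{c|}{homoskedasticity}\\
$a^2$&$b^2$&$s=1$&$s=2$&$s=1$&$s=2$\\\hline
0.50&0.125&0.374&0.428&0.362&0.420\\
0.10&0.150&0.326&0.395&0.285&0.363\\
0.01&0.490&0.362&0.420&0.215&0.301\\\hline
\end{tabular}
\end{center}

The simulations in \cite{Dunker} use a bounded instrument and are not covered by Assumption \ref{ass:gauss}. We make no claim about the rate in that design.

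\appendix
\section{Appendix}

We write $\psi=\phidag-\varphi$, so that $R=U+\psi(X)$, and $\psi^*=\psi\circ\Phi$. Let $\gamma_\sigma(x)=(2\pi\sigma)^{-1/2}e^{-x^2/(2\sigma)}$ for $\operatorname{Re}\sigma>0$, let $\gamma=\gamma_1$, and let $e_t(x)=e^{tx-t^2/2}$ for $t\in\Cx$. Covariances are bilinear. The positive constants $c,C$ may depend on fixed parameters. They do not depend on $n$, $m$ or on the member of a H\"older ball under consideration.

\subsection{Approximate solutions}

\begin{proof}(of Theorem \ref{thm:atom})
Put $R_k=U+\psi_k(X)$. Since $|R_k|\le|U|+C$, approximation of $u$ and $u^2$ by step functions gives $\Cov(R_k^j,1_J(Z))\to0$ for $j=1,2$ and all $J$. Every subsequence has a further subsequence along which $\psi_k\to g_1$ and $\psi_k^2\to g_2$ weakly in $L^2(P_X)$, with bounded limits.

The case $j=1$ and $\Ex[\psi_k(X)]\to0$ give $\Ex[g_1(X)|Z]=0$, so $g_1=0$. Hence $\Ex[U\psi_k(X)1_J(Z)]\to0$ for all $J$. The case $j=2$ now shows that $\Ex[g_2(X)|Z]$ is constant, so $g_2$ is constant. Both terms in part 1 converge to this constant, which proves part 1. If $A$ is an atom, the conditional variance vanishes and $\|\psi_k\|\to0$.

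If $X$ has no atom, there are functions $\psi_k$ such that the $\psi_k(X)$ are independent symmetric signs. Then
\[
2\cdot1_I(R_k)=\big[1_I(U+1)+1_I(U-1)\big]+\psi_k(X)\big[1_I(U+1)-1_I(U-1)\big].
\]
The first bracket is independent of $Z$. The orthonormal sequence $\psi_k(X)$ tends to $0$ weakly in $L^2$, hence uniformly on the totally bounded set of all $1_I(U)1_J(Z)$. So $\phidag-\psi_k$ is an approximate solution with $\|\psi_k\|=1$.
\end{proof}

\subsection{Deviation inequalities}

\begin{proof}(of Theorem \ref{thm:upper}.1)
For a class of sets $A$ with shatter coefficient $S(\cdot)$, each of the suprema of $(\Prob(A)-\Prob_n(A))/\sqrt{\Prob(A)}$ and $(\Prob_n(A)-\Prob(A))/\sqrt{\Prob_n(A)}$ exceeds $t$ with probability at most $4S(2n)e^{-nt^2/4}$ \citep[Theorem 5.1]{BBL}. For rectangles $S(2n)\le(3n)^4$. Take $t=\delta_n/3$. Outside an event of probability $648n^{-2}$ we have $|\sqrt{\Prob_n(A)}-\sqrt{\Prob(A)}|\le t$ for all $A=\{U\in I,Z\in J\}$. Independence then gives $D_n(\phidag)\le3t$. Chebyshev's inequality bounds $\Prob(|\Prob_nU|>n^{-1/4})$.
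\end{proof}

For a $C^1$ function $g:\R\to\Cx$ and a random variable $W$ define
\[
\bar g(u):=\sup_{|y-u|\le2B+1}\big(|g(y)|+|g'(y)|\big),\qquad [g]_W:=\big(\Ex\big[(1+|W|)^2\bar g(W)^2\big]\big)^{1/2}.
\]

\begin{lemma}\label{lem:cov}
Under \eqref{eq:ind} and Assumption \ref{ass:smooth}, for all $g_1,g_2$ with $[g_1]_U,[g_2]_Z<\infty$,
\[
\Ex\Big[\sup_{\varphi\in\Cn(s)}\big|\Cov\big(g_1(R),g_2(Z)\big)\big|\Big]\le C\delta_n[g_1]_U[g_2]_Z .
\]
Here $\Cov$ is the population covariance for fixed $\varphi$, and $C$ depends only on $s$ and $B$.
\end{lemma}

\begin{proof}
We first bound the empirical covariance $\Cov_n$. Let $I,J$ run through the intervals $[i,i+1)$, $i\in\mathbb Z$, and let $I^+$ be the closed $2B$-neighborhood of $I$. Note that $R\in I$ implies $U\in I^+$. For $\varphi\in\Cn(s)$ and subintervals $I'\subset I$, $J'\subset J$, the identity $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ gives $|\Cov_n(1_{I'}(R),1_{J'}(Z))|\le\delta_nM_{IJ}$ with
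\[
M_{IJ}=\sqrt{\Prob_n(U\in I^+,Z\in J)}+\sqrt{\Prob_n(U\in I^+)\Prob_n(Z\in J)} .
\]
We have $\Ex M_{IJ}\le2\sqrt{\Prob(U\in I^+)\Prob(Z\in J)}$. For $I=[i,i+1)$ write
\[
g1_I=g(i)1_I+\int_Ig'(y)1_{[y,i+1)}\,dy,\qquad |g|_I:=\sup_I|g|+\sup_I|g'| .
\]
It follows that $|\Cov_n(g_1(R),g_2(Z))|\le\delta_n\sum_{I,J}|g_1|_I|g_2|_JM_{IJ}$. The Cauchy--Schwarz inequality with weights $(1+|i|)^{\pm1}$ yields $\sum_I|g_1|_I\sqrt{\Prob(U\in I^+)}\le C[g_1]_U$, and likewise for $g_2$. This proves the claim for $\Cov_n$.

The functions $g_1(u+\psi(x))g_2(z)$, $\psi\in\Hol^s_{2B}$, have the envelope $\bar g_1(u)\bar g_2(z)$, which is also their Lipschitz constant with respect to $\|\psi\|_\infty$. The $\eps$-entropy of $\Hol^s_{2B}$ in the sup norm is $\Or(\eps^{-1/s})$, so the bracketing integral is finite for $s>1/2$. The expected supremum of $|\Prob_n-\Prob|$ over this class is therefore at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope \citep[Theorems 2.7.1, 2.7.11, 2.14.2]{VW}. The same holds with $g_2$ replaced by $1$. Together with $|\Prob_ng_1(R)|\le\Prob_n\bar g_1(U)$ and the Cauchy--Schwarz inequality for the product of the means, this gives $\Ex\sup|\Cov_n-\Cov|\le Cn^{-1/2}[g_1]_U[g_2]_Z$.
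\end{proof}

The majorants in this proof are measurable, also jointly in a parameter of $g_1$ and $g_2$, so the bound may be integrated. For standard normal $Z$ we have $\Ex|e_t(Z)|^2=e^{|t|^2}$ and $\bar e_t\le(1+|t|)e^{(2B+1)|t|}|e_t|$. This gives
\begin{equation}\label{eq:etnorm}
[e_t]_Z\le Ce^{|t|^2/2+C|t|}.
\end{equation}

\subsection{Stability analysis}

We use the following classical facts, see \cite{Szego} and, for the inequality, \cite{Indritz}:
\begin{gather}
e_t=\sum_k\frac{t^kh_k}{\sqrt{k!}},\qquad yh_k(y)=\sqrt{k+1}\,h_{k+1}(y)+\sqrt k\,h_{k-1}(y),\qquad|h_k(y)|\le e^{y^2/4},\label{eq:herm}\\
\sum_mz^mh_m^2\,\gamma=\frac1{1-z}\,\gamma_{(1+z)/(1-z)}\qquad(|z|<1).\label{eq:mehler}
\end{gather}
The last identity is Mehler's formula on the diagonal. For $0<r<1$ we set
\begin{equation}\label{eq:omega}
v:=\sqrt{1-r^2},\quad\omega:=\frac r{1+v}=e^{-\kappa(r)v},\quad\text{so that}\quad r=\frac{2\omega}{1+\omega^2},\quad v=\frac{1-\omega^2}{1+\omega^2}.
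\end{equation}

\subsubsection{The squared error}

The first lemma is a quantitative version of Theorem \ref{thm:atom}.1. It is the place where $a^2+b^2$ enters. For $0<\eps<1$ define
\[
G(t,\theta):=\Cov\big(e_t(R),e_\theta(Z)\big),\qquad N_\eps(\psi):=\int_{\Cx^2}|G(t,\theta)|\,e^{-(1+\eps)(|t|^2+|\theta|^2)/2}\,d(t,\theta).
\]

\begin{lemma}\label{lem:square}
Let Assumption \ref{ass:gauss} hold, $\|\psi\|_\infty\le2B$ and $w=\psi-\psi(0)$. Then for all $\lambda\in\Cx$
\[
\big|\Cov\big(w(X)^2,e_\lambda(X^*)\big)\big|\le CN_\eps(\psi)^{1-\eps}\exp\Big(\frac{(1+4\eps)|\lambda|^2}{2r}\Big).
\]
\end{lemma}

\begin{proof}
Write $N=N_\eps(\psi)$ and $F(t,\lambda)=\Ex[e^{t\psi(X)}\partial_\lambda e_\lambda(X^*)]$. We have $e_t(R)=e^{t\psi(X)}e_t(U)$, $\Ex[e_\theta(Z)]=1$ and $\Ex[e_t(U)e_\theta(Z)|X^*]=e_{bt+a\theta}(X^*)$. Therefore $\partial_\theta G(t,\theta)=aF(t,bt+a\theta)$. The derivative of an entire function is bounded by a constant times its $L^1$ norm on the surrounding unit polydisc. Hence
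\[
|F(t,bt+a\theta)|\le CNe^{(1+2\eps)(|t|^2+|\theta|^2)/2}.
\]
We also have the direct bound $|F(t,\lambda)|\le e^{2B|t|}(1+|\lambda|^2)^{1/2}e^{|\lambda|^2/2}$.

Fix $\lambda$ and put $t=b\lambda/r+\zeta$ and $\theta=a\lambda/r-b\zeta/a$. Then $bt+a\theta=\lambda$ and $|t|^2+|\theta|^2=|\lambda|^2/r+r|\zeta|^2/a^2$. The entire function
\[
f(\zeta):=F(b\lambda/r+\zeta,\lambda)\,e^{-(1+2\eps)|\lambda|^2/(2r)}
\]
thus satisfies $|f(\zeta)|\le C\min\{Ne^{A|\zeta|^2},e^{2B|\zeta|}\}$ with $A=3/(2a^2)$ and $C$ independent of $\lambda$. Choose $\alpha<1<K$ with $A\alpha^2=\eps/4$ and $\alpha^{1-\eps}K^\eps=1$. Hadamard's three circles theorem with radii $\alpha|\zeta|$, $|\zeta|$, $K|\zeta|$ gives
\[
|f(\zeta)|\le CN^{1-\eps}\exp\big(\eps|\zeta|^2/4+2BK|\zeta|\big).
\]
If $|t|\le1$, then $|\zeta|\le1+|\lambda|/\sqrt r$, and so $|F(t,\lambda)|\le CN^{1-\eps}e^{(1+3\eps)|\lambda|^2/(2r)}$. Cauchy's estimate for the second derivative of $e^{-t\psi(0)}F(t,\lambda)$ at $t=0$ gives the same bound for $\partial_\lambda\Ex[w(X)^2e_\lambda(X^*)]$. Integration from $0$ to $\lambda$ finishes the proof.
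\end{proof}

\subsubsection{Comparison with the endpoint}

\begin{lemma}\label{lem:stab}
Let $X=\Phi(X^*)$ with standard normal $X^*$, let $0<r<1$ be arbitrary, and let $0<\eta<2\beta(r)$. If $w\in\Hol^s_{4B}$, $w(0)=0$ and
\[
\big|\Cov\big(w(X)^2,e_\lambda(X^*)\big)\big|\le\delta e^{|\lambda|^2/(2r)}\qquad\text{for all }\lambda\in\Cx,
\]
then $\|w\|^2\le C\delta^{2\beta(r)-\eta}$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is positive and small. Fix $0<\omega_1<\omega$ and $0<\eps<1/4$. We test $f:=(w^*)^2-\|w\|^2$ against the probability densities $k_m(x):=h_m(x/\sqrt v)^2\gamma_v(x)$.

\paragraph{part 1} We show that for every $j\ge0$
\begin{equation}\label{eq:test}
\Big|\int f(x)x^jk_m(x)\,dx\Big|\le C_j\,\delta\,\omega_1^{-m}.
\end{equation}
The covariance in the hypothesis equals $\widehat f(\lambda)=\int f(x)\gamma(x-\lambda)\,dx$. Let $V$ be standard normal and $y,\tau\in\Cx$ with $|y|\le1$ and $|\tau|^2\le r_1<r$. Then
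\[
\Big|\int f(x)\gamma_{1+\tau^2}(x-y)\,dx\Big|=\big|\Ex\widehat f(y+\tau V)\big|\le\delta\,\Ex e^{(1+|\tau V|)^2/(2r)}\le C\delta .
\]
Fubini's theorem applies because $f$ is bounded and $\int|\gamma(x-\lambda)|dx=e^{(\operatorname{Im}\lambda)^2/2}$. The function $x^j\gamma_\sigma$ is a linear combination of derivatives of $\gamma_\sigma$ whose coefficients are polynomials in $\sigma$. So Cauchy's estimate in $y$ gives $|\int fx^j\gamma_\sigma|\le C_j\delta$ for $|\sigma-1|\le r_1$. By \eqref{eq:mehler} and \eqref{eq:omega},
\[
\sum_mz^mk_m=\frac{\gamma_{\sigma(z)}}{1-z},\qquad\sigma(z)=v\,\frac{1+z}{1-z}=1+r\,\frac{z/\omega-\omega}{1-\omega\,(z/\omega)} .
\]
The last fraction is an automorphism of the unit disc evaluated at $z/\omega$. Hence $|\sigma(z)-1|\le r_1$ on $|z|=\omega_1$ for some $r_1<r$. Cauchy's formula on this circle proves \eqref{eq:test}.

\paragraph{part 2} Put $\rho=2\sqrt{vm}$ and $t_i=\Phi(-(1-i\eps)\rho)$ for $i=1,2,3$. By the recurrence in \eqref{eq:herm}, $\int y^{2j}h_m^2\gamma\,dy\sim\binom{2j}jm^j$ as $m\to\infty$, and odd moments vanish. So under $k_m$ the variable $x/\rho$ converges to the arcsine law on $[-1,1]$, weakly and with all moments.

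The polynomial $p(y)=-(y+1-\eps)(1-y)^{2L}$ is nonpositive for $y\ge-(1-\eps)$. Fix $L$ so large that its arcsine mean is positive. For large $m$ we then have $\int p(x/\rho)k_m\ge c$ and $\int|p(x/\rho)|k_m\le C$. With \eqref{eq:test} this gives
\begin{equation}\label{eq:end}
c\|w\|^2\le\int(w^*)^2p(x/\rho)k_m\,dx+C\delta\omega_1^{-m}\le C\sup_{[0,t_1]}w^2+C\delta\omega_1^{-m}.
\end{equation}

\paragraph{part 3} Put $\Sigma^2=\|w\|^2+\delta\omega_1^{-m}$. We claim that for large $m$
\begin{equation}\label{eq:taylor}
\sup_{[0,t_1]}|w|\le C(t_1/t_2)\Sigma+Ct_3^s .
\end{equation}
Let $\Pi$ be the Taylor polynomial of $w$ at $0$ of degree $\ell$. Then $\Pi(0)=0$ and $|w(u)-\Pi(u)|\le Cu^s$, which settles the case $\ell=0$.

Let $\ell\ge1$. By \eqref{eq:test} we have $\int(w^*)^2k_m\le C\Sigma^2$. The interval $[-(1-2\eps)\rho,-(1-3\eps)\rho]$ has $k_m$-mass at least $c$, and $k_m\le C$ by \eqref{eq:herm}. By Markov's inequality, $|w^*|\le C\Sigma$ on a subset of this interval of Lebesgue measure at least $c$. This subset contains $\ell$ points whose mutual distances are bounded below. Since $\Phi(x+c)/\Phi(x)\to\infty$ as $x\to-\infty$, their images $u_1<\dots<u_\ell$ in $[t_2,t_3]$ satisfy $u_{i+1}\ge2u_i$ for large $m$. Moreover $|\Pi(u_i)|\le C(\Sigma+t_3^s)$. For $0\le u\le t_1$ the Lagrange polynomials of the nodes $0,u_1,\dots,u_\ell$ obey
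\[
\frac u{u_i}\prod_{j\ne i}\frac{|u-u_j|}{|u_i-u_j|}\le2^{\ell-1}\frac{t_1}{t_2},\qquad i=1,\dots,\ell .
\]
This proves \eqref{eq:taylor}.

Insert \eqref{eq:taylor} into \eqref{eq:end}. Since $t_1/t_2\to0$, the term with $\Sigma$ can be absorbed for large $m$. With $\Phi(-x)\le e^{-x^2/2}$ we obtain
\[
\|w\|^2\le Ce^{-4sv(1-3\eps)^2m}+C\delta\omega_1^{-m}.
\]
Take $m=\lceil\log(1/\delta)/(v(4s+\kappa(r)))\rceil$. For $\eps=0$ and $\omega_1=\omega$ both terms would be of order $\delta^{2\beta(r)}$. So the lemma follows if $\eps$ and $\omega-\omega_1$ are small enough.
\end{proof}

\subsection{Upper bounds}

\begin{proof}(of Theorem \ref{thm:upper}.2)
Lemma \ref{lem:cov} and \eqref{eq:etnorm} give $\Ex\sup_{\Cn(s)}N_\eps(\psi)\le C\delta_n$. Lemma \ref{lem:square}, and Lemma \ref{lem:stab} with $r/(1+4\eps)$ in place of $r$, give
\[
\Var(\psi(X))\le\|\psi-\psi(0)\|^2\le CN_\eps(\psi)^{\vartheta},
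\]
where $\vartheta<1$ is arbitrarily close to $2\beta(r)$ for small $\eps$. By Jensen's inequality $\Ex\sup_{\Cn(s)}\Var(\psi(X))\le C\delta_n^\vartheta$. On $\Cn(s)$ the mean satisfies
\[
|\Ex\psi(X)|\le n^{-1/4}+|\Prob_nU|+\sup_{g\in\Hol^s_{2B}}|(\Prob_n-\Prob)g| ,
\]
and the right hand side has second moment $\Or(n^{-1/2})$. As $\beta(r)<1/2$, this bounds the first expectation in the theorem. The event $\Cn(s)=\emptyset$ adds $\Or(n^{-1/2})$ to the risk of $\phihat_s$ by part 1.
\end{proof}

\begin{proof}(of Corollary \ref{cor:adapt})
Fix $s_0\in(1/2,s)$. If $\phidag\in\Cn(s)$ and $n$ is large, then $\bar s-1/n\ge s_0$ and hence $\phihat\in\Cn(s_0)$. The complementary event has probability $\Or(n^{-1/2})$. Apply Theorem \ref{thm:upper}.2 with $s_0$ close to $s$.
\end{proof}

\begin{proof}(of Theorem \ref{thm:robust})
Cauchy's formula for the generating function in \eqref{eq:herm} on $|t|=\sqrt l$, together with \eqref{eq:etnorm}, gives $[h_l]_Z\le Ce^{C\sqrt l}$. So by Lemma \ref{lem:cov},
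\[
N:=\sum_{j=1,2}\ \sum_{l\ge1}2^{-l}\big|\Cov(R^j,h_l(Z))\big|\qquad\text{satisfies}\qquad\Ex\sup_{\Cn(s)}N\le C\delta_n .
\]
It suffices to show $\Var(\psi(X))\le CN^c$ for $N\le1$, since the previous proof then applies.

Let $\psi_k=\Ex[\psi(X)h_k(X^*)]$. For $k\ge1$ we have $\Cov(R,h_k(Z))=a^k\psi_k$ and $|\psi_k|\le2B$. Hence $|\psi_k|\le CN^\vartheta(2/|a|)^{k\vartheta}$ for every $\vartheta\in(0,1)$. Choose $\vartheta$ with $(2/|a|)^\vartheta\varrho<1$. Since $\Ex[Uh_l(Z)]=0$,
\[
\big|\Ex[U\psi(X)h_l(Z)]\big|=\Big|\sum_{k\ge1}\psi_k\Ex[Uh_k(X^*)h_l(Z)]\Big|\le CN^\vartheta K^l .
\]
For $l\ge1$ we have $a^l\Ex[\psi(X)^2h_l(X^*)]=\Cov(R^2,h_l(Z))-2\Ex[U\psi(X)h_l(Z)]$. Thus $w=\psi-\psi(0)$ satisfies $|\Ex[w(X)^2h_l(X^*)]|\le CN^\vartheta K_1^l$ for some $K_1\ge1$. Summing the generating function gives $|\Cov(w(X)^2,e_\lambda(X^*))|\le CN^\vartheta e^{K_1^2|\lambda|^2}$. Now apply Lemma \ref{lem:stab} with $r=1/(2K_1^2)$.
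\end{proof}

\subsection{Lower bounds}

We construct a function $\psi$ that vanishes near the endpoints and for which $\psi(X)$ acts like independent noise. Let $0<r<1$ be arbitrary, with $v,\omega$ as in \eqref{eq:omega}. For $x=x_1+ix_2$ and standard normal $V$ a Gaussian integral gives
\begin{equation}\label{eq:growth}
\big(\Ex|\gamma_{1-r}(x-\sqrt r\,V)|^2\big)^{1/2}=C\mathcal E_r(x),\qquad\mathcal E_r(x):=\exp\Big(\frac{x_2^2}{2(1-r)}-\frac{x_1^2}{2(1+r)}\Big).
\end{equation}
An entire function $g$ with values in a Hilbert space is called \emph{admissible} if $\|g(x)\|\le C_0e^{C_0|x|}\mathcal E_r(x)$ for some $C_0$. Bounded complex shifts preserve this property. By Cauchy's estimate, so does differentiation.

\subsubsection{Quadrature}

Gaussian quadrature was used to imitate a normal law by a compactly supported one in \cite{PW}. Scaled Gauss--Hermite rules are studied in \cite{KS} and \cite{KOG}. We prove the version that we need.

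\begin{lemma}\label{lem:quad}
For $m\ge2$ there are nodes $x_1,\dots,x_m\in[-2\sqrt{vm},2\sqrt{vm}]$ and weights $A_i\in[c/m,3]$ with the following properties. The nodes have mutual distance at least $c/\sqrt m$, and one of them lies in $[-1,1]$. Uniformly over admissible $g$ with a given $C_0$,
\[
\Big\|\sum_iA_ig(x_i)-\int_\R g\Big\|\le\omega^me^{o(m)} .
\]
\end{lemma}

\begin{proof}
The zeros $\xi_i$ of $h_m$ lie in $[-2\sqrt m,2\sqrt m]$ and are at least $\pi/\sqrt{m+1/2}$ apart. The rule with weights $W_i=1/\sum_{k<m}h_k(\xi_i)^2$ integrates polynomials of degree below $2m$ exactly against $\gamma$, and it underestimates functions with positive $2m$-th derivative \citep{Szego}. Thus $W_ie^{t\xi_i}\le e^{t^2/2}$ for real $t$. The choice $t=\xi_i$ and \eqref{eq:herm} give $1/m\le W_ie^{\xi_i^2/2}\le1$. Since $\sum W_i\xi_i^2=1$, some $|\xi_i|\le1$. Set $x_i=\sqrt v\,\xi_i$ and $A_i=\sqrt v\,W_i/\gamma(\xi_i)$.

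By duality it suffices to consider scalar $g$. We have to bound the error of the Gauss rule for $f(\zeta)=\sqrt v\,g(\sqrt v\zeta)/\gamma(\zeta)$. By \eqref{eq:omega},
\[
|f(\zeta)|\le C\exp\Big(\frac\omega{1+\omega}(\operatorname{Re}\zeta)^2+\frac\omega{1-\omega}(\operatorname{Im}\zeta)^2+C|\zeta|\Big).
\]
The empirical distribution of the $\xi_i/\sqrt m$ converges to the semicircle law on $[-2,2]$ \citep{VA}. For $|z|>1$ the integral of $\log|z+1/z-\cdot|$ under this law is $\log|z|+\operatorname{Re}(z^{-2})/2$. The leading coefficient of $h_m$ is $1/\sqrt{m!}$. Therefore, locally uniformly in $|z|>1$,
\[
\big|h_m\big(\sqrt m(z+1/z)\big)\big|^2=|z|^{2m}\exp\big(m(1+\operatorname{Re}z^{-2})+o(m)\big).
\]
At $\zeta=\sqrt m(z+1/z)$ with $z=\omega^{-1/2}e^{i\alpha}$, the quadratic form in the bound for $f$ equals $m(1+\omega\cos2\alpha)=m(1+\operatorname{Re}z^{-2})$. Hence $|f/h_m^2|\le\omega^me^{o(m)}$ on the two ellipses $\Gamma_\pm$ given by $|z|=\omega^{-1/2}\pm1/m$.

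Let $H$ be the polynomial of degree below $2m$ that interpolates $f$ and $f'$ at the zeros, and let $y_*=\sqrt{m/\omega}\,(1+\omega)$. For real $y$ the residue theorem gives
\[
\frac{f(y)-H(y)}{h_m(y)^2}=\frac1{2\pi i}\oint_\Gamma\frac{f(\zeta)\,d\zeta}{h_m(\zeta)^2(\zeta-y)}+1_{\{|y|>y_*\}}\frac{f(y)}{h_m(y)^2},
\]
where $\Gamma=\Gamma_+$ if $|y|\le y_*$ and $\Gamma=\Gamma_-$ otherwise. In both cases $y$ has distance at least $c/\sqrt m$ from $\Gamma$. The quadrature error is $\int(f-H)\gamma$, and $\int h_m^2\gamma=1$. So the error is at most
\[
\omega^me^{o(m)}+\int_{|y|>y_*}|f|\gamma\le\omega^me^{o(m)}+\exp\Big(-m\,\frac{1-\omega^2}{2\omega}+o(m)\Big).
\]
Finally, $(1-\omega^2)/(2\omega)=\sinh\log(1/\omega)\ge\log(1/\omega)$.
\end{proof}

\subsubsection{A perturbation that imitates independent noise}

\begin{lemma}\label{lem:pert}
Let $\eta>0$. For large $n$ there are smooth functions $\psi_n$ on $[0,1]$, numbers $\eps_n\le n^{-c}$ and centered probability measures $\nu_n$ on $[-\eps_n,\eps_n]$ such that
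\[
\|\psi_n\|_\infty\le\eps_n,\qquad\|\psi_n\|_s\to0,\qquad\int_0^1\psi_n^2\ge n^{-\beta(r)-\eta},
\]
and the following holds. If $q(x,w)$ is entire on $\Cx^2$ and admissible in $x$ uniformly for $|w|\le2$, then
\begin{equation}\label{eq:imit}
\Big\|\int q(x,\psi_n^*(x))\,dx-\iint q(x,w)\,\nu_n(dw)\,dx\Big\|=\Or(n^{-1/2-c}).
\end{equation}
\end{lemma}

\begin{proof}
Write $\beta=\beta(r)$ and put $\eta'=\eta/(4s+2)$, $Q=\lceil1/\eta'\rceil$,
\[
\tau=n^{-\eta'},\qquad\eps=\eps_n=n^{-\beta/2-2s\eta'},\qquad m=\Big\lceil\frac{\log n}{2v(4s+\kappa(r))}\Big\rceil .
\]
Then $e^{2vm}\le Cn^{\beta/(2s)}$ and $\omega^m\le n^{\beta-1/2}$.

We place $Q$ bumps next to every node. Their widths have to reproduce the weight $A_i$ without moving the node. For this purpose consider the differential equation
\begin{equation}\label{eq:flow}
\sum_{k=1}^Qy_k(t)^j\,\dot y_k(t)=\sum_{k=1}^Qk^j\quad(0\le j<Q),\qquad y_k(0)=k .
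\end{equation}
Its matrix is of Vandermonde type, so it has a smooth solution near $0$, and $\dot y_k(0)=1$. Fix $t_0\in(0,1/4)$ with $1/2\le\dot y_k\le2$ on $[0,t_0]$, and let $t_i=t_0A_i/3$. Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\|\chi\|_\infty=1$. Define
\[
\psi_n^*\big(x_i+\tau y_k(t)\big):=\eps\chi(t/t_i)\qquad(0\le t\le t_i,\ 1\le i\le m,\ 1\le k\le Q),
\]
and $\psi_n^*=0$ elsewhere. The intervals involved are disjoint for large $n$. Let $\nu_n$ be the mixture that gives weight $\pi_n=Q\tau t_0/3$ to the law of $\eps\chi$ under Lebesgue measure on $(0,1)$, and the remaining weight to the point $0$.

The bumps have width at least $c\tau/m$ and lie in $|x|\le2\sqrt{vm}+1$, where $1/\gamma(x)\le e^{2vm+o(m)}$. The $j$-th derivative of $\Phi^{-1}$ at $\Phi(x)$ is a polynomial in $x$ divided by $\gamma(x)^j$. Hence $\|\psi_n^{(j)}\|_\infty\le C\eps D^j$ for $j\le\ell+1$, with $D=n^{\beta/(2s)+\eta'+o(1)}$. Interpolation gives $\|\psi_n\|_s\le C\eps D^s\to0$. The node in $[-1,1]$ alone contributes $c\eps^2\tau/m\ge n^{-\beta-\eta}$ to $\int\psi_n^2$.

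To prove \eqref{eq:imit} we may subtract $q(x,0)$ and assume $q(x,0)=0$. Then
\[
\int q(x,\psi_n^*(x))\,dx=\tau\sum_i\int_0^{t_i}\sum_kq\big(x_i+\tau y_k(t),\eps\chi(t/t_i)\big)\,\dot y_k(t)\,dt .
\]
Expand $q$ in its first argument around $x_i$ up to degree $Q-1$. The $Q$-th derivative is bounded on the real line. By \eqref{eq:flow}, replacing $y_k(t)$ by $k$ and $\dot y_k(t)$ by $1$ changes the inner sum by $\Or(\tau^Q)$. So the expression equals
\[
\frac{\pi_n\eps^2}Q\sum_k\sum_iA_ig(x_i+\tau k)+\Or(m\tau^Q),\qquad g(x):=\eps^{-2}\int_0^1q(x,\eps\chi(u))\,du .
\]
Since $\int\chi=0$, we have $\|g(x)\|\le\sup_{|w|\le1}\|\partial_w^2q(x,w)\|$. So $g$ and its shifts by $\tau k$ are admissible uniformly in $n$. The double integral in \eqref{eq:imit} equals $\pi_n\eps^2\int g$. By Lemma \ref{lem:quad} the difference is at most
\[
\eps^2\omega^me^{o(m)}+Cm\tau^Q\le n^{-1/2-4s\eta'+o(1)}+Cm/n .\qedhere
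\]
\end{proof}

\subsubsection{The alternatives}

\begin{proof}(of Theorem \ref{thm:lower})
In each case we take $\varphi_n=\phidag-\psi_n$ and $R=U+\psi_n(X)$, so that $Y=\varphi_n(X)+R$. We modify $R$ to an error $U'$ that satisfies the model exactly, and let $P_n'$ be the law of $(\varphi_n(X)+U',X,Z)$. It suffices to show that the Hellinger distance $H$ between the laws of $(R,X^*,Z)$ and $(U',X^*,Z)$ is $o(n^{-1/2})$. The claim on confidence sets then follows, because such a set contains both $\phidag$ and $\varphi_n$ with $P$-probability at least $1-2\alpha-o(1)$.

Given $(X^*,Z)=(x,z)$, the variable $R$ is normal with a fixed positive variance and a mean $\mu(x,z)=\Or(1+|x|+|z|)$. Denote its density by $g$.

\paragraph{part 1} Full independence.

Use Lemma \ref{lem:pert} with $r=a^2+b^2$, the Hilbert space $L^2(\gamma\otimes\gamma)$ and
\[
q(x,w)(u,z)=e_w(u)\,\gamma_{1-r}\big(x-az-b(u-w)\big).
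\]
Up to a bounded factor, $|e_w(u)|^2$ only shifts the mean of $u$ by $2\operatorname{Re}w$. So $q$ is admissible by \eqref{eq:growth}. Let $f_1(u|z)$ be the conditional density of $R$ given $Z=z$, and let $f=\gamma*\nu_n$. The two integrals in \eqref{eq:imit} are $f_1/\gamma$ and $f/\gamma$. Let $F_1$ and $F$ be the corresponding distribution functions. Then, in $L^2(\gamma\otimes\gamma)$,
\begin{equation}\label{eq:chi}
\Big\|\frac{F_1(u|z)-F(u)}{\gamma(u)}\Big\|\le\Big\|\frac{f_1(u|z)-f(u)}{\gamma(u)}\Big\|=\Or(n^{-1/2-c}).
\end{equation}
The inequality follows by expansion in $h_j(u)$, because the coefficient for $j=0$ vanishes and $\int_{-\infty}^uh_j\gamma=-h_{j-1}(u)\gamma(u)/\sqrt j$.

Put $S(u,z)=F^{-1}(F_1(u|z))$ and $U'=S(R,Z)$. Then $U'$ is independent of $Z$ with density $f$. It is centered and has variance at most $1+\eps_n^2$. Both $F_1$ and $F$ lie between $\Phi(\cdot-\eps_n)$ and $\Phi(\cdot+\eps_n)$, so $|S-u|\le2\eps_n$. The Hellinger distance is invariant under the bijection $S^{-1}(\cdot,z)$. Therefore $H^2=\Ex[(\sqrt\Lambda-1)^2]$, where
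\[
\Lambda=\frac{g(S)}{g(u)}\cdot\frac{f(u)}{f(S)}\cdot\frac{f_1(u|z)}{f(u)}
\]
is the density of the law of $(S^{-1}(R,Z),X^*,Z)$ with respect to that of $(R,X^*,Z)$.

Both laws give mass $o(1/n)$ to the complement of the box $|u|,|x|,|z|\le\log n$. As $(\sqrt\Lambda-1)^2\le1+\Lambda$, this region contributes $o(1/n)$. Within distance $1$ of the box, $f/\gamma\to1$ uniformly, $f_1/\gamma\le C$, and the logarithmic derivatives of $f$ and $g$ are $\Or(\log n)$. On the box, the identity $F(S)-F(u)=F_1(u|z)-F(u)$ thus gives $|S-u|\le C|F_1-F|/\gamma$, and
\[
|\sqrt\Lambda-1|\le|\Lambda-1|\le C(\log n)\frac{|F_1-F|}\gamma+C\frac{|f_1-f|}\gamma .
\]
The density of $(R,Z)$ is at most $C\gamma\otimes\gamma$ there. So \eqref{eq:chi} yields $H^2=o(1/n)$.

\paragraph{part 2} Homoskedasticity.

Use Lemma \ref{lem:pert} with $r=a^2$, the Hilbert space $L^2(\gamma)$ and
\[
q_j(x,w)(z)=\gamma_{1-a^2}(x-az)\,\Ex\big[(U+w)^j\,\big|\,X^*=x,Z=z\big],\qquad j=1,2 .
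\]
The conditional expectation is a polynomial in $w$ and $x-az$. So $q_j$ is a combination of derivatives of $\gamma_{1-a^2}(x-az)$ and is admissible by \eqref{eq:growth}. Let $M_j(z)=\Ex[R^j|Z=z]$ and $\sigma^2=1+\int w^2\,d\nu_n$. By \eqref{eq:imit}, both $M_1$ and $M_2-\sigma^2$ are $\Or(n^{-1/2-c})$ in $L^2(\gamma)$. Moreover $M_1\to0$ and $\sigma_1^2:=M_2-M_1^2\to1$ uniformly.

The error $U'=\sigma(R-M_1(Z))/\sigma_1(Z)$ satisfies \eqref{eq:hom} and is conditionally normal. We have $\Ex[\mu(X^*,Z)^2|Z]\le M_2(Z)\le C$. Comparing the two conditional normal laws gives
\[
H^2\le C\,\Ex\big[M_1(Z)^2+(\sigma_1(Z)-\sigma)^2\big(1+\mu(X^*,Z)^2\big)\big]=o(1/n).
\]

\paragraph{part 3} Mean independence.

Here the usual construction applies, compare \cite{CR}. Let
\[
\psi_n^*(x)=c_0K^{-s}\cos(Kx)\,e^{-(s+1)x^2},\qquad K=K_0\sqrt{\log n}.
\]
The Gaussian factor compensates the derivatives of $\Phi^{-1}$, so $\|\psi_n^{(j)}\|_\infty\le Cc_0K^{j-s}$ for $j\le\ell+1$. Hence $\varphi_n\in\Hol^s_B$ for small $c_0$, and $\|\psi_n\|^2\ge cK^{-2s}$.

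The product of $e^{-(s+1)x^2}$ and the conditional density of $X^*$ given $(U,Z)$ is a Gaussian function with fixed variance and mass at most $1$. Its Fourier transform gives $|\Ex[\psi_n(X)|U,Z]|\le Ce^{-cK^2}\le C/n$ for large $K_0$. The error $U'=R-\Ex[\psi_n(X)|Z]$ satisfies \eqref{eq:mean}, its variance tends to $1$, and $H=\Or(1/n)$.
\end{proof}

\end{document}
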